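# SEVEN TYPES OF SPHERICAL SIMILARITY: CLOSED GROUPS GENERATED BY ROTATIONS AND BI-$W^{1,n+2}$ HOMEOMORPHISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Euclidean shape is what remains of an object once the similarity group has been quotiented out. A sphere has no similarity group, which raises the question of what can replace it. We answer this question on $S^n$, $n\ge2$, for uniformly closed groups generated by the rotations and by homeomorphisms that lie, with their inverses, in the Sobolev class $W^{1,n+2}$. This class contains all bi-Lipschitz maps. There are exactly seven types. Three are the isometric, conformal and projective geometries. In the other four, the group lies between a group of smooth isotopies and the corresponding group of homeomorphisms, defined by preserving volume, antipodal pairs, both or neither. For orientation-preserving maps of $S^2$ we obtain exactly seven groups, which solves the classification problem of Kwakkel and Tal for generators of this regularity. The main tool is a randomized product formula, valid on every compact homogeneous space, that produces smooth flows in the uniform topology from a single Sobolev homeomorphism. We also treat componentwise transformations of product spheres. Finally, we show that no nonzero rotation-invariant dissimilarity that is continuous on all non-constant spherical trajectories is invariant under a non-isometric map of this class.

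## 1 INTRODUCTION

Every theory of shape begins with a choice of nuisance transformations. In Euclidean space these are translations, rotations and uniform scalings (Kendall, 1984; Srivastava & Klassen, 2016). Directional data, and compositional data after a square-root transformation, lie on spheres, where there is no evident choice beyond the rotations. Anonymous (2026) start from this difficulty in constructing their product-spherical shape dissimilarity (PSSD), and they avoid it by rescaling each trajectory about its own Fréchet center. That operation changes from one trajectory to the next. It leaves open which transformations of the sphere itself could serve as scalings, and what else becomes a nuisance once one of them is admitted.

The transformations that preserve a continuous dissimilarity form a group that is closed under uniform convergence. The question is therefore to find the closed groups of homeomorphisms that contain the rotations. The finite-dimensional ones are isometric, conformal or projective (Nagano, 1965), and Anderson (2018) discusses the associated shape theories. Giblin & Markovic (2006) settled the case of the circle. Le Roux (2014) proved that, in dimension at least two, the volume-preserving elements form a maximal closed subgroup of the identity component of the homeomorphism group.

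On $S^2$, Kwakkel & Tal (2013) drew a diagram of seven groups, asked whether it is complete, and conjectured that it contains all closed extensions of the conformal and projective groups. Their structure theorems concern $C^1$ diffeomorphisms and establish low degrees of transitivity. Lakatos & Tal (2021) showed that a group of diffeomorphisms properly containing the conformal group is 4-transitive. These results describe the action on finitely many points. They do not identify the uniform closure, which is what governs whole trajectories.

We determine this closure, up to the indeterminacy shown in Table 1, for generators that need not be $C^1$ or even Lipschitz. Call a homeomorphism of $S^n$ *regular* if it and its inverse belong to $W^{1,n+2}$.

**Contributions.** Throughout, $n\ge2$.

- We prove that a closed group generated by the rotations and regular homeomorphisms of $S^n$ is of one of seven types (Theorem 1). For orientation-preserving groups on $S^2$, it is one of the seven groups of Kwakkel and Tal (Corollary 1).
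- We extend the classification to regular maps acting componentwise on a product sphere (Theorem 2).
- We prove a randomized product formula for $W^{1,p}$ homeomorphisms, $p>n+1$, of any compact homogeneous $n$-manifold (Theorem 3). This is the main new ingredient.
- We prove that a nonzero rotation-invariant dissimilarity, continuous on all non-constant trajectories, has no regular symmetry other than isometries (Theorem 4).

No claim is made about groups generated by arbitrary homeomorphisms, or about optimality of the Sobolev exponents.

## 2 Preliminary on Transformation Groups

For a closed manifold $M$, we give $\mathrm{Homeo}(M)$ the topology of uniform convergence. The flow of a smooth vector field $X$ is written $\varphi^X_t$.

**Definition 1.** *The Lie algebra $\mathfrak g(G)$ of a closed subgroup $G\subset\mathrm{Homeo}(M)$ is the set of smooth vector fields $X$ such that $\varphi^X_t\in G$ for all $t\in\mathbb R$.*

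The name is justified by the following standard fact, with proof in Appendix C.

**Proposition 1.** *The set $\mathfrak g(G)$ is a Lie algebra. It contains every smooth field that is a uniform limit of its elements. The group $G$ contains the time-one map of every smooth time-dependent field with values in $\mathfrak g(G)$.*

On $S^n\subset\mathbb R^{n+1}$, let $K=SO(n+1)$ and let $\mathfrak k$ be its Lie algebra of rotation fields. We write Möb for the conformal group and Möb$_+$ for its identity component. An invertible matrix $A$ acts projectively by $x\mapsto Ax/|Ax|$.

A field is *symmetric* if $X(-x)=-X(x)$, so that its flow commutes with the antipodal map, and *skew* if $X(-x)=X(x)$. Let $\mathfrak v$ denote all smooth fields and $\mathfrak s$ the divergence-free ones. Superscripts $+$ and $-$ select the symmetric and the skew fields. On groups, the superscript $a$ means commuting with the antipodal map, and $v$ means preserving volume. Each group $\mathrm{Diff}_0$ consists of the endpoints of smooth isotopies from the identity that preserve the indicated structure.

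**Table 1:** The seven types.

| Type | Lie algebra | Lower group | Upper group |
|---|---|---|---|
| 1 | $\mathfrak k$ | $SO(n+1)$ | $O(n+1)$ |
| 2 | conformal fields | Möb$_+$ | Möb |
| 3 | projective fields | $SL(n+1,\mathbb R)$ | $GL(n+1,\mathbb R)/\mathbb R_{>0}$ |
| 4 | $\mathfrak s^+$ | $\mathrm{Diff}_0^{a,v}$ | $\mathrm{Homeo}^{a,v}$ |
| 5 | $\mathfrak s$ | $\mathrm{Diff}_0^{v}$ | $\mathrm{Homeo}^{v}$ |
| 6 | $\mathfrak v^+$ | $\mathrm{Diff}_0^{a}$ | $\mathrm{Homeo}^{a}$ |
| 7 | $\mathfrak v$ | $\mathrm{Diff}_0$ | $\mathrm{Homeo}$ |

## 3 Classification of Spherical Similarity Groups

### 3.1 Groups Acting on a Sphere

Our main result is the following, with proof in Appendix C.

**Theorem 1.** *Let $n\ge2$ and let $G\subset\mathrm{Homeo}(S^n)$ be a closed subgroup containing $K$. There is exactly one row of Table 1 such that*

1. *$G$ contains the lower group, and*
2. *every regular homeomorphism $h$ with $hKh^{-1}\subset G$ belongs to the upper group.*

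*In particular, if $G$ is the closure of a group generated by $K$ and regular homeomorphisms, then $G$ lies between the lower and upper groups of that row.*

In the first three rows, the two groups differ only by orientation. In the other rows, the remaining difference is the question of which homeomorphisms can be approximated by smooth isotopies. On surfaces the answer is known, and we obtain an exact list.

**Corollary 1.** *Let $G$ be the closure of a group generated by $SO(3)$ and orientation-preserving regular homeomorphisms of $S^2$. Then $G$ is the orientation-preserving part of one of the seven upper groups.*

Thus Möb$_+$ and any one non-conformal orientation-preserving regular map generate a dense subgroup of $\mathrm{Homeo}_+(S^2)$. Likewise, $SL(3,\mathbb R)$ and one non-projective map of this kind generate a dense subgroup of $\mathrm{Homeo}^a_+(S^2)$ or of $\mathrm{Homeo}_+(S^2)$. This is the kernel subgroup conjecture of Kwakkel & Tal (2013) for regular generators.

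### 3.2 Groups Acting on a Product Sphere

Consider $S^{n_1}\times\dots\times S^{n_L}$ with every $n_l\ge2$. A *componentwise regular* map has the form $(h_1,\dots,h_L)$, with each $h_l$ regular on $S^{n_l}$.

**Theorem 2.** *Let $G$ be the closure of a group generated by $\prod_lSO(n_l+1)$ and componentwise regular maps. Then each component has a type such that $G$ contains the product of the lower groups and is contained in the product of the upper groups.*

The PSSD removes a single scale factor shared by all components. Theorem 2 shows that no group of this kind can do so. For example, invariance under rotations and one simultaneous conformal dilation forces invariance under separate dilations of each component.

### 3.3 Smooth Flows from a Sobolev Map

To prove Theorem 1 we must show that $\mathfrak g(G)$ detects every regular element of $G$. Let $M\subset\mathbb R^d$ be a connected $n$-dimensional orbit of a compact group $K\subset O(d)$. Every connected homogeneous space of a compact Lie group has this form, and product spheres are examples.

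Let $h\in W^{1,p}$, $p>n+1$, be a homeomorphism of $M$, and let $X$ be a smooth field. Define $V=h_*X$ almost everywhere by $V(h(y))=Dh(y)X(y)$. By the area formula,
$$\int|V|=\int|Dh\,X|\,|\det Dh|<\infty .$$
For a smooth function $\rho$ on $K$, put
$$V^\rho(x)=\int_K kV(k^{-1}x)\,\rho(k)\,dk. \tag{1}$$
This field is smooth, because $V^\rho(k_0x)=k_0\int kV(k^{-1}x)\rho(k_0k)\,dk$ is smooth in $k_0$.

**Theorem 3.** *In this setting, let $G\subset\mathrm{Homeo}(M)$ be a closed subgroup that contains $K$ and all the maps $h\varphi^X_th^{-1}$. Then $V^\rho\in\mathfrak g(G)$ for every smooth $\rho$.*

No regularity of $h^{-1}$ is needed here. The proof, in Appendix C, analyzes the following procedure.

> **Algorithm 1** Randomized flow synthesis.
>
> **Input:** $h$, $X$, a smooth probability density $\rho$ on $K$, an integer $N$.
> **Output:** an element $\gamma\in G$.
>
> 1: Set $\psi=h\varphi^X_{1/N}h^{-1}$.
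> 2: Draw $k_1,\dots,k_N$ independently with density $\rho$.
> 3: Return $\gamma=(k_N\psi k_N^{-1})\circ\dots\circ(k_1\psi k_1^{-1})$.

The law of large numbers suggests that $\gamma$ moves a typical point along the flow of $V^\rho$. The difficulty is to control *every* point, since an exceptional orbit could keep meeting the places where $h$ is irregular. We exclude this by a count over all paths of bounded length. The count adapts an idea from the theory of greedy lattice animals (Cox et al., 1993). The use of randomness to control a measurable field is also in the spirit of Davie (2007).

The second ingredient is algebraic.

**Proposition 2.** *For $n\ge2$, the Lie algebra of any closed subgroup of $\mathrm{Homeo}(S^n)$ containing $SO(n+1)$ is one of the seven in Table 1.*

Lie algebras of vector fields on spheres were studied through spherical harmonics by Lukatskii (1977). Proposition 2 overlaps with that work, and we claim no novelty for it. Appendix C gives a full proof, including the exceptional dimensions two and three.

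## 4 Consequences for Spherical Shape Analysis

Let $\mathcal X$ be the space of non-constant continuous trajectories $f:[0,1]\to S^n$, with the uniform metric. On the analogous Euclidean space, the Procrustes dissimilarity is continuous and invariant under similarities. The next result shows that it has no spherical counterpart based on regular maps, with proof in Appendix C.

**Theorem 4.** *Let $n\ge2$ and let $D:\mathcal X\times\mathcal X\to\mathbb R$ be continuous, with $D(f,f)=0$. Let $h$ be regular, and suppose that $D(\gamma\circ f,g)=D(f,g)$ for all $f,g\in\mathcal X$ and all $\gamma\in K\cup\{h\}$. Then $h\in O(n+1)$ or $D\equiv0$.*

A scale-invariant spherical dissimilarity must therefore give up one of these hypotheses. Conformal and projective cross-ratios are defined only on generic configurations. The PSSD restricts the support of its trajectories and uses a data-dependent scaling.

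## 5 Examples

**Geodesic scaling about a fixed point.** Suppose that a bi-Lipschitz $h$ agrees near $\mu$ with $x\mapsto\exp_\mu(a\log_\mu x)$, where $a>0$ and $a\ne1$. This is the scaling of Anonymous (2026) with its center frozen. At distance $\theta$ from $\mu$ it stretches radially by $a$ and tangentially by $\sin a\theta/\sin\theta$, so it is neither conformal nor volume-preserving. It is not projective, because $\tan a\theta/\tan\theta$ is not constant. With the rotations it generates a closed group of type 6 or 7.

**Powering of compositions.** In square-root coordinates, the powering operation of Aitchison (1986) replaces $x_i$ by $\mathrm{sign}(x_i)|x_i|^a$ and renormalizes. For $a\neq1$ this map is not bi-Lipschitz, but it is regular when $\frac{n+1}{n+2}<a<\frac{n+2}{n+1}$. It commutes with the antipodal map and does not preserve volume. For such $a$, it generates with the rotations a closed group of type 6.

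## 6 Conclusion

For transformations that are regular in the Sobolev sense above, the sphere has seven types of geometry containing the rotations, and only three are finite-dimensional. A single regular map that is neither conformal nor projective already produces every smooth volume-preserving isotopy that respects antipodal pairs. Theorem 3 holds on all compact homogeneous spaces, so it also applies to maps that mix the components of a product sphere. We have not classified the Lie algebras that arise there.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

No data or numerical computations are used. Appendix B states the published results on which the proofs rely.

## A Appendix Summary

Appendix B lists the results quoted from the literature. Appendix C contains the proofs in logical order: Proposition 1, Theorem 3, Proposition 2, Theorem 1, Corollary 1, Theorem 2 and Theorem 4.

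## B Quoted Results

**Fact B1** (Sobolev maps; see Hencl & Koskela, 2014). A $W^{1,p}$ homeomorphism $h$ of a closed $n$-manifold, with $p>n$, is differentiable almost everywhere and maps null sets to null sets. It satisfies the area formula $\int\chi=\int(\chi\circ h)|\det Dh|$. On a geodesic ball $Q$ of small radius $r$ it satisfies Morrey's inequality
$$\operatorname{diam}h(Q)\le Cr^{1-n/p}\|Dh\|_{L^p(Q)}.$$

**Fact B2** (Vector harmonics; Ikeda & Taniguchi, 1978; Folland, 1989). Let $\mathcal H_\ell$ be the spherical harmonics of degree $\ell$ on $S^n$, and put $A_\ell=\nabla\mathcal H_\ell$. Let $B_\ell$ be the tangent fields whose components are homogeneous harmonic polynomials of degree $\ell$. Every smooth field has a $C^\infty$-convergent orthogonal expansion in the $A_\ell$ and $B_\ell$, $\ell\ge1$, and the $B_\ell$ make up the divergence-free part. These spaces are irreducible and pairwise inequivalent under $O(n+1)$. The same holds under $SO(n+1)$, with two exceptions.

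- If $n=2$, then $B_\ell=JA_\ell$, where $J$ is the rotation of tangent planes by a right angle. Both spaces are copies of the absolutely irreducible module $\mathcal H_\ell$.
- If $n=3$, then $B_\ell$ splits into two irreducible summands, of highest weights $(\ell,\pm1)$. They are the eigenspaces of curl for the eigenvalues $\pm(\ell+1)$, and reflections exchange them.

We have $\mathfrak k=B_1$. The conformal fields are $B_1\oplus A_1$ and the projective fields are $B_1\oplus A_2$. The space $A_\ell$ is symmetric for even $\ell$, and $B_\ell$ is symmetric for odd $\ell$. The remaining spaces are skew.

**Fact B3** (Cartan; see Helgason, 1978). Every compact subgroup of Möb$_+$ or of $SL(n+1,\mathbb R)$ is conjugate, within that group, to a subgroup of $SO(n+1)$.

**Fact B4** (Surfaces). Let $h$ be an orientation-preserving homeomorphism of $S^2$, or any homeomorphism of $\mathbb{RP}^2$. Then $h$ is a uniform limit of diffeomorphisms smoothly isotopic to the identity (Munkres, 1960; Earle & Eells, 1969). If $h$ preserves area, it is a product of area-preserving homeomorphisms supported in discs (Fathi, 1980). Each factor is a uniform limit of area-preserving diffeomorphisms (Oh, 2006; Sikorav, 2007), and these are smoothly isotopic to the identity through area-preserving maps (Moser, 1965).

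## C Proofs of Main Results

***Proof of Proposition 1.*** Embed $M$ in a Euclidean space. Suppose that $\gamma_t\in G$ and $\gamma_t(x)=x+tY(x)+o(t)$ uniformly as $t\downarrow0$, with $Y$ smooth. Gronwall's inequality gives $(\gamma_{s/N})^N\to\varphi^Y_s$ uniformly for $s>0$, so $Y\in\mathfrak g(G)$.

Applying this to $\varphi^X_t\varphi^{X'}_t$, and to the commutator of $\varphi^X_{\sqrt t}$ and $\varphi^{X'}_{\sqrt t}$, shows that $\mathfrak g(G)$ is closed under sums and brackets. Scalar multiples are immediate. If $X_j\to Y$ uniformly, Gronwall's inequality with the Lipschitz constant of $Y$ gives $\varphi^{X_j}_t\to\varphi^Y_t$. The last assertion follows in the same way, by approximating the field by one that is piecewise constant in time. □

For Theorem 3, we normalize the volume of $M$ and the Haar measure of $K$ to be probabilities, and write $d$ for the geodesic distance. The *length* of a finite sequence of points is the sum of the distances between consecutive terms. Let $k_1,\dots,k_N$ be as in Algorithm 1. For every $z\in M$ and every Borel set $U$,
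$$\mathbb P(k_i^{-1}z\in U)\le\|\rho\|_\infty\operatorname{vol}U. \tag{2}$$

**Lemma 1.** *There is a constant $C_0=C_0(M,\rho)$ with the following property. Let $0<r\le2\operatorname{diam}M$, $\kappa=rN$, $\Lambda\ge1$, $q>0$ and $0<\vartheta<1$. Let $E\subset M$ be covered by at most $qN^n$ sets of diameter at most $r$, and suppose that*
$$s:=C_0\left(\Lambda^n\kappa^{n+1}q/\vartheta\right)^{1/(n+1)}\le\Lambda .$$
*Then, with probability at least $1-\vartheta$, every sequence $x_0,\dots,x_{j-1}$ with $j\le N$ and length at most $\Lambda$ satisfies*
$$r\cdot\#\{i\le j:\ k_i^{-1}x_{i-1}\in E\}\le s .$$

***Proof.*** Constants $C$ depend only on $M$ and $\rho$. Put $\nu=\lfloor s/r\rfloor+1$, so that $s<\nu r\le C\Lambda$. Fix a maximal $r$-separated set $Z\subset M$ and a point $z_0\in Z$.

If the conclusion fails, there are times $i_1<\dots<i_\nu$ with $k_{i_a}^{-1}x_{i_a-1}\in E$. Choose $z_a\in Z$ within $r$ of $x_{i_a-1}$. Then
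$$\sum_{a=1}^\nu d(z_{a-1},z_a)\le\operatorname{diam}M+\Lambda+2\nu r\le C\Lambda, \tag{3}$$
and each $k_{i_a}^{-1}z_a$ lies within $r$ of $E$. The $r$-neighborhood of $E$ has volume at most $CqN^nr^n=Cq\kappa^n$. For fixed times and points, (2) and independence therefore bound the probability by $(Cq\kappa^n)^\nu$.

The number of choices of times is at most $(eN/\nu)^\nu=(e\kappa/(\nu r))^\nu$. To count the points, put $\lambda=\nu/\Lambda$, so that $\lambda r\le C$. A ball of radius $\varrho$ contains at most $C(1+\varrho/r)^n$ points of $Z$. Hence
$$\sum_{z\in Z}e^{-\lambda d(z',z)}\le C(\lambda r)^{-n}\qquad\text{for every }z'\in Z.$$
The number of sequences satisfying (3) is thus at most
$$e^{C\lambda\Lambda}\big(C(\lambda r)^{-n}\big)^\nu\le\big(C\Lambda^n/(\nu r)^n\big)^\nu .$$

The failure probability is at most $\big(C\Lambda^n\kappa^{n+1}q/(\nu r)^{n+1}\big)^\nu$. Choose $C_0^{n+1}$ to be this last $C$. Since $\nu r>s$, the bound is at most $\vartheta^\nu\le\vartheta$. □

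***Proof of Theorem 3.*** By linearity and Proposition 1, we may assume that $\rho$ is a probability density. Since $X$ may be replaced by any multiple, it suffices to show that the time-one map of $V^\rho$ lies in $G$.

Put $\sigma=p/(n+1)-1>0$. We fix a large $R\ge1$, then take $N$ large depending on $R$, and put $t=1/N$. Constants $C$ do not depend on $R$ or $N$. An *orbit* is a sequence $x_i=k_i\psi k_i^{-1}(x_{i-1})$, $1\le i\le N$, with arbitrary $x_0\in M$.

**Part I: A continuous approximation of $V$.** By Fact B1, Chebyshev's inequality and the theorems of Egorov and Lusin, there is a compact set $F$ with $\operatorname{vol}(M\setminus F)\le CR^{-p}$ such that $|Dh|\le R$ on $F$, $Dh|_F$ is continuous, and $h$ is differentiable at the points of $F$ with a uniform remainder. By Tietze's theorem there is a continuous $W:M\to\mathbb R^d$ with $W=V$ on $h(F)$ and $|W|\le CR$.

The area formula and Hölder's inequality give
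$$\|V-W\|_{L^1}\le C\int_{M\setminus F}\left(|Dh|^{n+1}+R^{n+1}\right)\le CR^{n+1-p}\le CR^{-\sigma}.$$
Defining $W^\rho$ as in (1), we obtain
$$\|V^\rho-W^\rho\|_\infty\le CR^{-\sigma}. \tag{4}$$

**Part II: Cells.** The *cells* are the balls of radius $t$ about the points of a maximal $t$-separated set. They cover $M$. For a cell $Q$, let $Q^*$ be the concentric ball of radius $(1+\|X\|_\infty)t$. It contains $Q$ and $\varphi^X_t(Q)$, and the balls $Q^*$ have bounded overlap. In particular,
$$d(\psi(x),x)\le\operatorname{diam}h(Q^*)\qquad\text{for }x\in h(Q). \tag{5}$$

Call a cell *good* if it meets $F$, and *bad* otherwise. Let $x=h(y)$ with $y$ in a good cell $Q$, and choose $y_0\in Q\cap F$. Uniform differentiability gives $\psi(x)-x=t\,Dh(y_0)X(y_0)+o(t)$. Also $W(x)=W(h(y_0))+o(1)$, and both estimates are uniform. For large $N$, therefore,
$$|\psi(x)-x-tW(x)|\le tR^{-\sigma}\qquad\text{for }x\in h(Q),\ Q\text{ good}. \tag{6}$$

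We use two families of cells: all cells, with parameter $b=1$, and the bad cells, with $b=R$. Each family has at most $Cb^{-p}N^n$ members, because bad cells lie in $M\setminus F$.

Within a family, the *weight* of $Q$ is the least number $\kappa t$ with $\kappa\in\{b,2b,4b,\dots\}$ and $\kappa t\ge\operatorname{diam}h(Q^*)$. For large $N$, all weights are at most $2\operatorname{diam}M$. If $\kappa>b$, Morrey's inequality gives $\int_{Q^*}|Dh|^p\ge C^{-1}\kappa^pt^n$. Hence for every $\kappa$, including $\kappa=b$, at most $C\kappa^{-p}N^n$ members of the family have weight $\kappa t$.

**Part III: Control of all orbits.** For each family and each $\kappa$ that occurs, let $E$ be the union of the sets $h(Q)$ over the cells of weight $\kappa t$. We apply Lemma 1 with
$$r=\kappa t,\qquad q=C\kappa^{-p},\qquad\vartheta=\vartheta_0\,\kappa^{-(n+1)\sigma/2}.$$
Here $\vartheta_0>0$ is a constant for which the values of $\vartheta$, over both families, sum to at most $1/4$.

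Since $n+1-p=-(n+1)\sigma$, we have $s=C\Lambda^{n/(n+1)}\kappa^{-\sigma/2}$. The sum of these numbers over one family is at most $C_1\Lambda^{n/(n+1)}b^{-\sigma/2}$, where $C_1\ge1$ does not depend on $\Lambda$. Fix $\Lambda=C_1^{n+1}$. The sum is then at most $\Lambda b^{-\sigma/2}$, and in particular the hypothesis $s\le\Lambda$ holds. With probability at least $3/4$, all these instances of the conclusion of Lemma 1 hold. We work on that event.

Every orbit has length at most $\Lambda$. To see this, suppose inductively that $x_0,\dots,x_{j-1}$ has length at most $\Lambda$. By (5), step $i$ is no longer than the weight of any cell $Q$ with $k_i^{-1}x_{i-1}\in h(Q)$. The bound for the first family shows that steps $1,\dots,j$ have total length at most $\Lambda$, which completes the induction.

The bound for the second family now applies to every orbit. Put $W_i(x)=k_iW(k_i^{-1}x)$. If $k_i^{-1}x_{i-1}$ lies in the image of a bad cell of weight $r$, then $r\ge Rt$, and so
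$$|x_i-x_{i-1}-tW_i(x_{i-1})|\le r+CRt\le Cr .$$
These steps contribute at most $C\Lambda R^{-\sigma/2}$ in total. Using (6) for the other steps, every orbit satisfies
$$\sum_{i=1}^N|x_i-x_{i-1}-tW_i(x_{i-1})|\le CR^{-\sigma/2}. \tag{7}$$

**Part IV: Averaging.** The $W_i$ are independent and identically distributed in a compact subset of $C(M,\mathbb R^d)$, with mean $W^\rho$. Choose $\delta>0$ such that all rotates of $W$, and hence $W^\rho$, vary by at most $R^{-\sigma}$ on sets of diameter $\delta$. Choose an integer $m$ with $R(\Lambda/\delta+1)/m\le R^{-\sigma}$.

Take $N$ to be a multiple of $m$, and divide the indices into $m$ equal consecutive blocks. By the law of large numbers, for large $N$ the average of the $W_i$ over every block is uniformly within $R^{-\sigma}$ of $W^\rho$, with probability at least $3/4$. Fix $k_1,\dots,k_N$ for which this event and that of Part III both occur.

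Consider any orbit. Call a block *calm* if its points $x_{i-1}$ form a set of diameter at most $\delta$. Since the orbit has length at most $\Lambda$, at most $\Lambda/\delta$ blocks are not calm. On a complete calm block, we replace all arguments by the first one and find that
$$\Big|t\sum_i(W_i-W^\rho)(x_{i-1})\Big|\le3R^{-\sigma}/m .$$
Any other block, or part of a block, contributes at most $CR/m$. Hence $|t\sum_{i\le j}(W_i-W^\rho)(x_{i-1})|\le CR^{-\sigma}$ for all $j\le N$. Together with (4) and (7), this gives
$$\Big|x_j-x_0-t\sum_{i\le j}V^\rho(x_{i-1})\Big|\le CR^{-\sigma/2}\qquad\text{for all }x_0\in M,\ j\le N .$$

The points $\varphi^{V^\rho}_{jt}(x_0)$ satisfy the same relation with error $Ct$, and $V^\rho$ is Lipschitz. By the discrete Gronwall inequality, the output $\gamma\in G$ of Algorithm 1 is uniformly within $CR^{-\sigma/2}$ of $\varphi_1^{V^\rho}$ for large $N$. Since $R$ is arbitrary and $G$ is closed, the proof is complete. □

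***Proof of Proposition 2.*** The algebra $\mathfrak g=\mathfrak g(G)$ is $K$-invariant and, by Proposition 1, closed in the $C^\infty$ topology. It therefore contains the isotypic components of its elements and is determined by them. We use Fact B2 throughout and complexify when convenient. Write $z=x_1+ix_2$ and $u=x_3$.

**Part I: If $B_\ell\subset\mathfrak g$ for some $\ell\ge2$, then $\mathfrak s^+\subset\mathfrak g$.** On $S^2$, put $\{f,g\}=\langle J\nabla f,\nabla g\rangle$. Then $[J\nabla f,J\nabla g]=J\nabla\{f,g\}$, and the trilinear form $T(f,g,e)=\int\{f,g\}e$ is alternating. For $P=5u^3-3u\in\mathcal H_3$,
$$\{P,z^\ell\}=-3i\ell(5u^2-1)z^\ell .$$
Its integral against $\bar z^\ell$ is a nonzero multiple of $5/(2\ell+3)-1$, which is nonzero for $\ell\ge2$. Its component in $\mathcal H_{\ell+2}$ is nonzero, because $u^2z^\ell$ is not divisible by $|x|^2$. Thus, for $\ell\ge2$,
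$$T\not\equiv0\quad\text{on }\mathcal H_\ell\times\mathcal H_\ell\times\mathcal H_3\quad\text{and on }\mathcal H_3\times\mathcal H_\ell\times\mathcal H_{\ell+2}. \tag{8}$$

For general $n$, write $x=(x',x'')$ with $x'\in\mathbb R^3$. A homogeneous harmonic polynomial $f(x')$ of degree $\ell$ gives a field $Y_f=(x'\times\nabla f,0)\in B_\ell$. This field is tangent to the two-spheres on which $x''$ is constant. Identifying such a sphere with $S^2$, it becomes $|x'|^{\ell-1}J\nabla f$. Integrating over these spheres first shows that $\langle[Y_f,Y_g],Y_e\rangle_{L^2}$ is a positive multiple of $T(f,g,e)$.

The Lie algebra generated by $B_\ell$ is $O(n+1)$-invariant and consists of divergence-free polynomial fields, so it is a sum of spaces $B_m$. By (8) it contains $B_3$, and then $B_5,B_7,\dots$. Since also $B_1\subset\mathfrak g$, we get $\mathfrak s^+\subset\mathfrak g$.

**Part II: Unless $\mathfrak g$ is one of the first three algebras, it contains some $B_\ell$ with $\ell\ge2$.** The bracket $[\nabla u,\nabla u^2]=\nabla(2u-\tfrac23u^3)$ has a nonzero component in $A_3$. So if $\mathfrak g\subset B_1\oplus A_1\oplus A_2$, it cannot contain both $A_1$ and $A_2$, and it is one of the first three algebras. Assume from now on that $\mathfrak g\not\subset B_1\oplus A_1\oplus A_2$.

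*Case $n=2$.* The space $\mathfrak g\cap(A_\ell\oplus B_\ell)$ is spanned by the fields $c\nabla f$, where $f\in\mathcal H_\ell$ and $c$ ranges over a real subspace $\mathcal C_\ell\subset\mathbb R+\mathbb RJ$. On a surface,
$$[X,Y]=(\operatorname{div}Y)X-(\operatorname{div}X)Y+J\nabla\langle JX,Y\rangle .$$

Let $c=a+bJ$, $f,g\in\mathcal H_\ell$ and $\lambda_\ell=\ell(\ell+1)$. Write $\{f,g\}=\sum_{m\ge1}q_m$ with $q_m\in\mathcal H_m$. We have $\operatorname{div}(c\nabla f)=-a\lambda_\ell f$. The field $f\nabla g-g\nabla f$ is divergence-free with curl $2\{f,g\}$, so it equals $-2\sum_mJ\nabla q_m/\lambda_m$. Therefore
$$[c\nabla f,c\nabla g]=\sum_m\lambda_m^{-1}\Big(2ab\lambda_\ell+\big((a^2+b^2)\lambda_m-2a^2\lambda_\ell\big)J\Big)\nabla q_m .$$
By (8), if $\ell\ge2$ and $c\in\mathcal C_\ell$, then
$$c'=2ab\lambda_\ell+\big(12(a^2+b^2)-2a^2\lambda_\ell\big)J\in\mathcal C_3. \tag{9}$$

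For $c\neq0$, the element $c'$ vanishes only if $b=0$ and $\ell=2$. Our assumption thus gives $\mathcal C_3\ne0$. Apply (9) again to a nonzero $c\in\mathcal C_3$. The determinant of the pair $(c,c')$ is $-12a(a^2+b^2)$. Either $a=0$ or $\mathcal C_3$ is two-dimensional, and in both cases $B_3\subset\mathfrak g$.

*Case $n\ge3$.* Put $s=|z|^2$ and $E_z=z\partial_z-\bar z\partial_{\bar z}$. Suppose first that $A_\ell\subset\mathfrak g$ with $j=\ell-1\ge2$. The field $\xi=\nabla z$ satisfies
$$\xi\bar z=2-s,\qquad[\xi,\bar\xi]=z\bar\xi-\bar z\xi=2E_z .$$
Since $z^j\xi$ is a multiple of $\nabla z^\ell$, the complexification of $\mathfrak g$ contains
$$[z^j\xi,\bar z^j\bar\xi]=2\big((1-j)s^j+2js^{j-1}\big)E_z .$$
This field is divergence-free and is not a rotation field. So in all cases $\mathfrak g$ contains an irreducible summand of some $B_\ell$ with $\ell\ge2$. For $n\ge4$ this finishes the argument.

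For $n=3$, put $w=x_3+ix_4$, $\eta=z\partial_{\bar w}-w\partial_{\bar z}$ and $j=\ell-1\ge1$. The field $z^j\eta$ is a highest weight vector of one summand of $B_\ell$. After conjugating $G$ by a reflection, we may assume that $\mathfrak g$ contains that summand. We compute
$$[z^j\eta,\bar z^j\bar\eta]=-(j+1)s^j(E_z+E_w)+js^{j-1}E_z .$$

Write $(\alpha,\beta)$ for the field $\alpha(s)\,\partial_{\arg z}+\beta(s)\,\partial_{\arg w}$. Thus $\mathfrak g$ contains $Z=\big(s^j-\frac j{j+1}s^{j-1},\ s^j\big)$. With a suitable orientation,
$$\tfrac12\operatorname{curl}(\alpha,\beta)=\big(-((1-s)\beta)',\ (s\alpha)'\big).$$
This operator has polynomial eigenvectors $e_m^\pm$ with leading term $s^m(1,\pm1)$ and eigenvalue $\pm(m+1)$. They lie in the two summands of $B_{2m+1}$. Comparing coefficients gives
$$e_j^+=\Big(s^j-\tfrac{j(j+1)}{2j+1}s^{j-1}+\cdots,\ \ s^j-\tfrac{j^2}{2j+1}s^{j-1}+\cdots\Big).$$

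Hence $Z-e_j^+$ has leading term $\frac{j^2}{2j+1}s^{j-1}\big(\frac j{j+1},1\big)$. It follows that $Z$ has nonzero components along $e_j^+$, $e_{j-1}^+$ and $e_{j-1}^-$. If $j\ge2$, this gives $B_{2j-1}\subset\mathfrak g$. If $j=1$, it gives a summand of $B_3$, and we repeat the argument with $j=2$.

**Part III: If $\mathfrak s^+\subset\mathfrak g\not\subset\mathfrak v^+$, then $\mathfrak s\subset\mathfrak g$.** We first show that $\mathfrak m=\mathfrak g\cap\mathfrak s^-$ is nonzero. We claim that $\mathfrak g$ contains either a summand of an even $B_\ell$, or an odd $A_\ell$. For $n\ge3$ this is immediate.

For $n=2$, some $a+bJ\in\mathcal C_\ell$ has $\ell$ odd and $a\ne0$, or $\ell$ even and $b\ne0$. In the first case $J\in\mathcal C_\ell$, so $A_\ell\subset\mathfrak g$. In the second case either $a=0$ and $B_\ell\subset\mathfrak g$, or (9) gives $A_3\subset\mathfrak g$. This proves the claim.

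A summand of an even $B_\ell$ lies in $\mathfrak m$. If $A_\ell\subset\mathfrak g$ with $\ell$ odd, take a zonal harmonic $F(u)\in\mathcal H_\ell$ and put $\Omega=x_1\partial_2-x_2\partial_1$. Then $u^2\Omega\in\mathfrak s^+$, and
$$[\nabla F(u),u^2\Omega]=2u(1-u^2)F'(u)\,\Omega$$
is a nonzero element of $\mathfrak m$.

Suppose that $\mathfrak m\ne\mathfrak s^-$. Then some nonzero field in $\mathfrak s^-$ is orthogonal to $\mathfrak m$. Let $\alpha$ be its dual one-form. For $X\in\mathfrak m$ and $Y\in\mathfrak s^+$ we have $[X,Y]\in\mathfrak m$, so
$$\int(\mathcal L_X\alpha)(Y)=-\int\alpha([X,Y])=0 .$$
The first integral also vanishes for $Y\in\mathfrak s^-$, by parity. Hence $\mathcal L_X\alpha$ is exact, and $\beta=d\alpha$ satisfies $\mathcal L_X\beta=0$ for every $X\in\mathfrak m$.

Fix a point. Since $\mathfrak m$ is $K$-invariant, some $X\in\mathfrak m$ is nonzero there. Choose local coordinates $y$ in which $X=\partial_1$ and the volume is $dy$. Let $i\ne1$ and let $\chi$ be a smooth function independent of $y_i$. The field $(\int\chi\,dy_1)\partial_i$ is divergence-free. Near the point it agrees with some $Y\in\mathfrak s^+$, obtained by cutting off a potential and symmetrizing. There $[X,Y]=\chi\partial_i$, so $\mathcal L_{\chi\partial_i}\beta=0$.

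Taking $\chi=1$, and using $X$ itself, shows that $\beta$ has constant coefficients. Taking $\chi=y_j$ with $j\ne i$ then gives $dy_j\wedge\iota_{\partial_i}\beta=0$. If $n\ge3$, it follows that $\iota_{\partial_i}\beta=0$ for all $i\ne1$, so $\beta=0$. If $n=2$, then $\beta$ is a constant multiple of the area form and is exact, so again $\beta=0$. Thus $\alpha$ is closed and coclosed, and hence zero. This contradiction shows that $\mathfrak m=\mathfrak s^-$.

**Part IV: Divergences.** We are left with two cases: $\mathfrak s^+\subset\mathfrak g\subset\mathfrak v^+$, or $\mathfrak s\subset\mathfrak g$. In the first case, all degrees below are taken to be even. If every field in $\mathfrak g$ is divergence-free, then $\mathfrak g=\mathfrak s^+$ or $\mathfrak g=\mathfrak s$.

Otherwise $\operatorname{div}\mathfrak g$ contains some $\mathcal H_\ell$ with $\ell\ge1$. Given $m\ge1$, choose zonal harmonics $f\in\mathcal H_\ell$ and $g\in\mathcal H_m$ with orthogonal axes. The form $g\,df$ is not closed, so $\int g\,Yf\ne0$ for some $Y\in\mathfrak s$. In the first case, $Y$ can be taken symmetric.

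If $f=\operatorname{div}X$ with $X\in\mathfrak g$, then $Yf=\operatorname{div}[Y,X]$. Hence $\mathcal H_m\subset\operatorname{div}\mathfrak g$. Subtracting divergence-free parts gives $A_m\subset\mathfrak g$. Therefore $\mathfrak g=\mathfrak v^+$ or $\mathfrak g=\mathfrak v$. □

***Proof of Theorem 1.*** Take the row of $\mathfrak g=\mathfrak g(G)$ given by Proposition 2. By Proposition 1, $G$ contains its lower group.

Let $h$ be regular with $hKh^{-1}\subset G$. By Fact B1, both $h$ and $h^{-1}$ preserve null sets. For almost every $y$, the maps $h$ and $h^{-1}$ are differentiable at $y$ and $h(y)$ respectively, with mutually inverse derivatives. For $X\in\mathfrak k$, the field $V_X=h_*X$ satisfies
$$\int|V_X|^2\le C\int|Dh|^{n+2}<\infty .$$
Let $\rho$ run through an approximate identity in Theorem 3. This shows that $V_X$ lies in the $L^2$ closure of $\mathfrak g$. We deduce that $h$ is in the upper group.

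**Part I: Rows 1–3.** Here $\mathfrak g$ is finite-dimensional, so $V_X$ agrees almost everywhere with an element of $\mathfrak g$, which we denote by the same symbol. Then $Dh\,X=V_X\circ h$ almost everywhere, and
$$h(\varphi^X_ty)-h(y)=\int_0^tV_X\big(h(\varphi^X_\tau y)\big)\,d\tau$$
for almost every $y$. By continuity this holds for all $y$, so $h\varphi^X_th^{-1}=\varphi^{V_X}_t$.

The map $X\mapsto V_X$ is linear, and $K$ is the exponential of a compact subset of $\mathfrak k$. Hence $hKh^{-1}$ is a compact subgroup of the lower group. By Fact B3, after composing $h$ with an element of the lower group, we may assume that $hKh^{-1}\subset K$.

Now $k\mapsto hkh^{-1}$ is a continuous injective endomorphism of $K$, and hence a smooth automorphism. The identity $h(ky)=(hkh^{-1})h(y)$ shows that $h$ is a diffeomorphism. It pulls the round metric back to a $K$-invariant metric, which is a constant multiple of the round one. Comparing volumes shows that the constant is one. Thus the modified $h$ lies in $O(n+1)$, and the original $h$ lies in the upper group.

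**Part II: If $\mathfrak g\subset\mathfrak v^+$, then $h$ commutes with the antipodal map.** Put $y'=h^{-1}(-h(y))$. Every $V_X$ is symmetric. So for almost every $y$, both derivatives below are invertible and
$$Dh(y')X(y')=-Dh(y)X(y)\qquad\text{for all }X\in\mathfrak k .$$
Every rotation field that vanishes at $y$ therefore vanishes at $y'$. As $n\ge2$, this forces $y'=\pm y$. Since $y'\ne y$, we get $h(-y)=-h(y)$ almost everywhere, and hence everywhere.

**Part III: If $\mathfrak g\subset\mathfrak s$, then $h$ preserves volume.** Each $V_X$ is weakly divergence-free and lies in $L^2$. For smooth $\chi$, the function $\chi\circ h^{-1}$ lies in $W^{1,2}$. The chain rule and the area formula give
$$0=\int d(\chi\circ h^{-1})(V_X)=\int(X\chi)\,|\det Dh| .$$
This holds for all $\chi$ and all $X\in\mathfrak k$, so $|\det Dh|$ is constant almost everywhere. By the area formula the constant is one, and $h$ preserves volume.

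Parts I–III give assertion 2 in all seven rows. If two rows satisfied both assertions, the lower group of each would lie in the upper group of the other, so their Lie algebras would coincide. The last statement holds because the upper groups are closed. □

***Proof of Corollary 1.*** By Theorem 1, it suffices to show that each lower group is dense in the orientation-preserving part of its upper group. In rows 1–3 they are equal. Rows 5 and 7 follow from Fact B4 on $S^2$. Rows 4 and 6 follow from Fact B4 on $\mathbb{RP}^2$, since every homeomorphism of $\mathbb{RP}^2$ has exactly one orientation-preserving lift. □

***Proof of Theorem 2.*** Let $G_l$ consist of the homeomorphisms of $S^{n_l}$ that belong to $G$ when extended by the identity on the other components. This is a closed group containing $K_l=SO(n_l+1)$. Assign to the $l$-th component the row of $G_l$ in Theorem 1. Then $G$ contains the product of the lower groups.

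If $(h_1,\dots,h_L)$ is a generator, conjugation by it shows that $h_lK_lh_l^{-1}\subset G_l$. By assertion 2 of Theorem 1, each $h_l$ lies in the corresponding upper group. The product of the upper groups is closed, so it contains $G$. □

***Proof of Theorem 4.*** Suppose that $h\notin O(n+1)$. Fix $g\in\mathcal X$ and put $I=D(\cdot,g)$. The homeomorphisms that preserve $I$ form a closed group containing $K$ and $h$. By Theorem 1, this group contains Möb$_+$, $SL(n+1,\mathbb R)$ or $\mathrm{Diff}_0^{a,v}$. In each case we show that $I$ is constant on a dense subset of $\mathcal X$. Since $I(g)=0$, this gives $D\equiv0$.

**Part I: The conformal group.** Let $f$ be a geodesic polygon that rests at its starting point on $[0,b]$, with $0<b<1$, and never returns to it. Such trajectories are dense. Use stereographic coordinates in $\mathbb R^n\cup\{\infty\}$ with $f(0)=0$, and let $e$ be the direction of the first edge.

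Fix $0<c\le b$. Put $\chi(u)=u/(c-u)$ for $u<c$, and $\chi(u)=\infty$ otherwise. Define
$$f_\lambda=f+\min(\lambda\chi,\sqrt\lambda)\,e .$$
As $\lambda\downarrow0$, we have $f_\lambda\to f$ uniformly in the spherical metric. For small $\lambda$ we also have $|f_\lambda|\ge\sqrt\lambda$ on $[b,1]$, so $\lambda^{-1}f_\lambda\to\chi e$ uniformly. Hence $I(f)=I(\chi e)$. Up to rotation, the trajectory $\chi e$ depends only on $c$, and any two such polygons admit a common $c$.

**Part II: The projective group.** A singular matrix $A$ is a limit of matrices of positive determinant. Hence $I(f)=I(Af/|Af|)$ whenever the latter trajectory is defined and non-constant. Projecting a generic polygon onto the first two coordinates, we see that it suffices to prove that
$$\tilde I(\theta)=I(\cos\theta,\sin\theta,0,\dots,0)$$
is constant on the non-constant continuous functions $\theta:[0,1]\to\mathbb R$.

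Let two such functions $\theta,\theta'$ agree outside a closed interval on which both take values in one open half-circle. After a rotation, $\cos\theta$ and $\cos\theta'$ are positive there. Put $\zeta=\cos\theta\tan\theta'$ on the interval and $\zeta=\sin\theta$ elsewhere. The normalization of $(\cos\theta,\sin\theta,\zeta,0,\dots,0)$ projects to the angle $\theta$ in coordinates $(1,2)$, and to the angle $\theta'$ in coordinates $(1,3)$. Thus $\tilde I(\theta)=\tilde I(\theta')$.

By a partition of unity, every small perturbation of $\theta$ is a finite succession of such changes. So $\tilde I$ is locally constant. Its domain is the complement of a line in $C[0,1]$, which is connected, so $\tilde I$ is constant.

**Part III: The group $\mathrm{Diff}_0^{a,v}$.** Consider a short geodesic segment, and local coordinates in which it is the $y_1$-axis, parametrized by arclength, and the volume is $dy$. A compactly supported field $v(y_1)\partial_1$ on the segment extends to the divergence-free field $(\partial_2\Psi)\partial_1-(\partial_1\Psi)\partial_2$, where $\Psi$ is $y_2v(y_1)$ times a transverse cutoff. Adding its antipodal copy gives an element of $\mathfrak s^+$ supported near the segment and its antipode.

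Let $f$ be a generic geodesic polygon with constant nonzero speed on each edge, and put $f_\tau(u)=f(\min(u,\tau))$ for $\tau\in(0,1]$. For all but finitely many $\tau$, the point $f(\tau)$ is not a vertex and differs from $\pm f(u)$ for all $u\neq\tau$. Near such a time, take $\tau_1<\tau_2$. Choose $v$, supported near $f(\tau)$, to vanish up to $f(\tau_1)$ and to point backward along $f((\tau_1,\tau_2])$. The resulting flow carries $f_{\tau_2}$ uniformly to $f_{\tau_1}$ as time tends to infinity.

Hence the continuous function $\tau\mapsto I(f_\tau)$ is locally constant off a finite set, and $I(f)=I(f_\tau)$ for all $\tau\in(0,1]$.

For two such polygons $f,f'$ and small $\tau$, the trajectories $f_\tau$ and $f'_\tau$ traverse short geodesic segments at constant speed during $[0,\tau]$. After a rotation they start at $y_1=0$ in the same direction. Taking $v(y_1)=y_1$ near both segments gives a flow that carries one to the other. Therefore $I(f)=I(f')$. □
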